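# A short convergence proof of a modified Mann algorithm for the general split problem of demicontractive operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Charoensawan and Suparatulatorn proved a convergence theorem for a Mann-type algorithm for the general split common fixed point problem in real Hilbert spaces. It assumes that a solution exists, that the operators $U$ and $T$ are demicontractive with $I-U$ and $I-T$ demiclosed at zero, and that the parameters obey explicit bounds. It concludes that the iterates converge weakly to a solution, which is also the strong limit of their projections onto the solution set. We give a short, self-contained proof of the whole theorem. Both limits come from one inequality, which replaces the convergence theory of Fejér monotone sequences quoted in the original proof.

**Keywords:** general split common fixed point problem, demicontractive operator, Mann algorithm, metric projection

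**2020 MSC:** 47J25, 47H10, 65K10.

## 1. Introduction

Let $\mathcal H_1$ and $\mathcal H_2$ be real Hilbert spaces and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. Given nonempty closed convex sets $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$, the Split Feasibility Problem (SFP) of Censor and Elfving [6] asks for $x\in C$ with $Ax\in Q$. Byrne's CQ algorithm [4] is the standard method for it. Censor and Segal [7] replaced $C$ and $Q$ by the fixed point sets of two operators $U$ and $T$. The result is the Split Common Fixed Point Problem (SCFP), which Moudafi [13], Cui and Wang [9] and Zheng et al. [16] studied for demicontractive operators. Wang [15] treated such operators with several output sets. Kangtunyakarn [11] added to the SFP a constraint $Bx\in Q$, with $B$ bounded and linear, and called this the General Split Feasibility Problem (GSFP).

Charoensawan and Suparatulatorn [8] then posed the General Split Common Fixed Point Problem (GSCFP), whose solution set is

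$$\Omega:=\{x\in Fix(U): Ax,\,Bx\in Fix(T)\}.$$

Their main result [8, Theorem 3.2] concerns Algorithm 3.1 below. Suppose that $\Omega\ne\emptyset$, that $U$ and $T$ are demicontractive, that $I-U$ and $I-T$ are demiclosed at zero, and that the parameters are as in Corollary 3.3. Then the iterates $x_n$ converge weakly to some $p\in\Omega$, and $P_\Omega x_n\to p$.

The proof in [8] shows that $\{x_n\}$ is Fejér monotone with respect to $\Omega$, meaning that $\|x_n-z\|$ is nonincreasing for each $z\in\Omega$, and that its weak cluster points lie in $\Omega$. It then quotes a theorem of Bauschke and Borwein [2, Theorem 2.16]. The usual proof of the quoted statement has three parts:

1. An argument going back to Opial [14] compares two weak cluster points and shows that they coincide.
2. The sequence $\{P_\Omega x_n\}$ is shown to be Cauchy.
3. The two limits are identified by passing to the limit in the variational inequality for $P_\Omega$, as in [9, Remark 3.4].

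The shortest version known to us drops part 1 by applying part 3 to each cluster point, but it still needs parts 2 and 3. Alternatively, weak convergence can be assembled from Cegielski's calculus of demicontractions [5] and Măruşter's theorem [12]. That route also needs parts 2 and 3 for the statement about projections.

Our proof replaces all three parts by one estimate. Every weak cluster point $p$ of the iterates satisfies

$$\|P_\Omega x_n-p\|^2\le\|x_n-p\|^2-\lim_{m\to\infty}\|x_m-p\|^2. \tag{1}$$

The right side tends to zero, so $P_\Omega x_n\to p$. A sequence has only one limit, so there is only one cluster point. The only property of $P_\Omega x_n$ used in proving (1) is that it is a point of $\Omega$ nearest to $x_n$. We also shorten the preliminary estimates by working with a single scalar residual.

Section 2 lists the definitions and textbook facts that are needed. Section 3 contains the proof and explains which ingredients come from earlier work. Section 4 examines the parameter condition in two examples.

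## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $\to$ for strong convergence. A weak cluster point of a sequence is the weak limit of a subsequence. Let $S$ be a self-operator on a real Hilbert space $\mathcal H$, with fixed point set $Fix(S)$.

**Definition 2.1.** [10, 12] *For $k<1$, the operator $S$ is $k$-demicontractive if $\|Sx-z\|^2\le\|x-z\|^2+k\|x-Sx\|^2$ whenever $x\in\mathcal H$ and $z\in Fix(S)$.*

After expanding $\|(x-z)-(x-Sx)\|^2$, this condition reads

$$2\langle x-Sx,\,x-z\rangle\ge(1-k)\|x-Sx\|^2. \tag{2}$$

**Definition 2.2.** [14] *The operator $I-S$ is demiclosed at zero if $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$ together imply $y\in Fix(S)$.*

The main proof uses three textbook facts about Hilbert spaces.

- A nonempty closed convex set $C$ contains a unique point $P_Cx$ nearest to a given $x$. This is needed even to state the theorem.
- A bounded sequence has a weak cluster point, and it converges weakly if it has only one.
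- Bounded linear operators preserve weak convergence.

## 3. Main Results

We work under the assumptions of [8], except that $k_1$ and $k_2$ may also be negative:

- $A,B:\mathcal H_1\to\mathcal H_2$ are bounded linear operators between real Hilbert spaces;
- $U:\mathcal H_1\to\mathcal H_1$ is $k_1$-demicontractive and $T:\mathcal H_2\to\mathcal H_2$ is $k_2$-demicontractive, where $k_1,k_2<1$;
- both $I-U$ and $I-T$ are demiclosed at zero;
- $\Omega\neq\emptyset$.

Fix $\tau>0$. For $x\in\mathcal H_1$, write $u=(I-U)x$, $v=(I-T)Ax$ and $w=(I-T)Bx$, and put

$$\begin{aligned}
Fx&:=u+\tau A^*v+\tau B^*w,\\
D(x)&:=(1-k_1)\|u\|^2+\tau(1-k_2)\left(\|v\|^2+\|w\|^2\right),\\
M&:=\frac1{1-k_1}+\frac{\tau\left(\|A\|^2+\|B\|^2\right)}{1-k_2}.
\end{aligned}$$

The residual $D$ is nonnegative and vanishes exactly on $\Omega$.

**Lemma 3.1.** *For all $x\in\mathcal H_1$ and $z\in\Omega$,*

$$\frac1M\|Fx\|^2\le D(x)\le2\langle Fx,\,x-z\rangle. \tag{3}$$

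*Moreover, $\Omega$ is closed and convex.*

*Proof.* The triangle inequality and the Cauchy–Schwarz inequality in $\mathbb R^3$ give

$$\|Fx\|^2\le\big(\|u\|+\tau\|A\|\|v\|+\tau\|B\|\|w\|\big)^2\le M\,D(x).$$

Applying (2) to each term gives

$$2\langle Fx,x-z\rangle=2\langle u,x-z\rangle+2\tau\langle v,Ax-Az\rangle+2\tau\langle w,Bx-Bz\rangle\ge D(x).$$

Conversely, if $z\in\mathcal H_1$ satisfies this last inequality for every $x$, then the choice $x=z$ gives $D(z)=0$. So $\Omega$ is the solution set of a family of continuous affine inequalities in $z$, and is therefore closed and convex. $\square$

**Algorithm 3.1** [8]**:** Starting from any $x_0\in\mathcal H_1$, set

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\left[Ux_n-\tau\left(A^*(I-T)Ax_n+B^*(I-T)Bx_n\right)\right],\quad n\ge0.$$

In our notation, $x_{n+1}=x_n-\alpha_nFx_n$.

**Theorem 3.2.** *Under the assumptions of this section, let $0<a\le\alpha_n\le b$ for all $n$, where $bM<1$. Then there is $p\in\Omega$ such that the iterates of Algorithm 3.1 satisfy $x_n\rightharpoonup p$ and $P_\Omega x_n\to p$.*

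*Proof.* For every $z\in\Omega$, (3) gives

$$\begin{aligned}
\|x_{n+1}-z\|^2&=\|x_n-z\|^2-2\alpha_n\langle Fx_n,x_n-z\rangle+\alpha_n^2\|Fx_n\|^2\\
&\le\|x_n-z\|^2-\alpha_n(1-\alpha_nM)D(x_n).
\end{aligned} \tag{4}$$

Since $\alpha_n(1-\alpha_nM)\ge a(1-bM)>0$, the sequence $\{\|x_n-z\|\}$ is nonincreasing, hence convergent. Thus $\{x_n\}$ is bounded, and $D(x_n)\to0$ by (4).

Let $p$ be any weak cluster point, say $x_{n_j}\rightharpoonup p$. Then $Ax_{n_j}\rightharpoonup Ap$ and $Bx_{n_j}\rightharpoonup Bp$. As $D(x_{n_j})\to0$, demiclosedness gives $p\in\Omega$.

Put $p_n=P_\Omega x_n$. For $m\ge n$ we have

$$\|x_m-p_n\|\le\|x_n-p_n\|\le\|x_n-p\|,$$

first by (4) with $z=p_n$, and then because $p\in\Omega$. Squaring, and writing $x_m-p_n=(x_m-p)+(p-p_n)$, we get

$$\|p-p_n\|^2+2\langle x_m-p,\,p-p_n\rangle\le\|x_n-p\|^2-\|x_m-p\|^2.$$

Keep $n$ fixed and let $m=n_j\to\infty$. The inner product tends to zero, which leaves

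$$\|p-p_n\|^2\le\|x_n-p\|^2-\lim_{m\to\infty}\|x_m-p\|^2.$$

This is (1), and it shows that $p_n\to p$. The sequence $\{p_n\}$ does not depend on the choice of $p$, so the bounded sequence $\{x_n\}$ has exactly one weak cluster point. Hence $x_n\rightharpoonup p$. $\square$

The theorem of Charoensawan and Suparatulatorn is the following case.

**Corollary 3.3.** [8, Theorem 3.2] *Under the assumptions of this section, let $k_1,k_2\in[0,1)$ and*

$$\alpha_n\in[a,b]\subset\left(0,\frac{1-k_1}2\right),\qquad 0<\tau<\frac{1-k_2}{4b\max\{\|A\|^2,\|B\|^2\}}.$$

*Then the iterates of Algorithm 3.1 converge weakly to some $p\in\Omega$, and $P_\Omega x_n\to p$.*

*Proof.* Each of the two summands of $bM$ is less than $\frac12$. $\square$

The three corollaries in [8] follow as well. For the SCFP with parameter $\tau_A$, take $B=A$ and $\tau=\tau_A/2$. For the GSFP, take $U=P_C$, $T=P_Q$ and $k_1=k_2=0$. The assumptions then hold because projections are nonexpansive and closed convex sets are weakly closed. For the SFP, make both substitutions.

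**Remark 3.4.** The ingredients have the following sources.

(i) The right inequality in (3) and the expansion (4) are standard, and both are used in [8]. The left inequality in (3) replaces the chain of four estimates in [8, (5)]. It is a form of the weighted convexity estimate in [5, Theorem 3.3].

(ii) The description of a fixed point set by affine inequalities follows Bauschke and Combettes [3]. It justifies the use of $P_\Omega$, a point left implicit in [8].

(iii) We do not claim the wider range $bM<1$ as new. For $A,B\ne0$, weak convergence in this range can be deduced from [5, Example 2.14, Corollary 3.4 and Proposition 2.11]. One averages $U$ with the Landweber operators $I-\|A\|^{-2}A^*(I-T)A$ and $I-\|B\|^{-2}B^*(I-T)B$, and then applies Măruşter's theorem. This requires showing that demicontractivity and demiclosedness pass to the Landweber operators and then to their average, and identifying the fixed point sets at both stages. Keeping $D(x_n)$ in (4) makes these steps unnecessary.

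(iv) Expanding a squared distance about a weak limit is classical [14]. It is also known that the projections of a Fejér monotone sequence onto its closed convex target set converge to its asymptotic center in that set; see [1, Fact 3.3]. A related nearest-point comparison appears in [1, Proposition 3.7], where a convergent subsequence of projections is assumed. Our contribution is to apply the expansion at $P_\Omega x_n$ before either sequence is known to converge, so that (1) yields both limits and their equality. We have not found this arrangement in the literature.

## 4. Numerical examples

The first example shows that the condition $bM<1$ cannot be relaxed, whatever the values of $k_1$, $k_2$, $\tau$, $\|A\|$ and $\|B\|$.

**Example 4.1.** Let $\mathcal H_1=\mathcal H_2=\mathbb R$, let $A$ and $B$ be multiplications by real numbers, and set

$$Ux=-\frac{1+k_1}{1-k_1}\,x,\qquad Tx=-\frac{1+k_2}{1-k_2}\,x.$$

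Both operators are continuous, have $0$ as their only fixed point, and satisfy (2) with equality for their respective constants. The assumptions of Section 3 therefore hold, with $\Omega=\{0\}$. Here $Fx=2Mx$, so the constant step $\alpha_n=b>0$ gives

$$x_n=(1-2bM)^nx_0.$$

For $x_0\ne0$, this sequence converges if and only if $bM<1$.

**Example 4.2.** The data of [8, Example 4.1] are $k_1=k_2=0$, $\|A\|=3$ and $\|B\|=5$, so $M=1+34\tau$. Corollary 3.3 requires $b<\frac12$ and $\tau<\frac1{100b}$. Theorem 3.2 requires only $b<1$ and $\tau<\frac{1-b}{34b}$. At $b=\frac14$, the two upper bounds on $\tau$ are $\frac1{25}$ and $\frac3{34}$.

## 5. Conclusion

The convergence theorem of [8] follows in full from two elementary estimates. Inequality (3) makes the distance to each solution nonincreasing and drives the residual to zero, so that demiclosedness places every weak cluster point in $\Omega$. Inequality (1) then gives the strong convergence of the projections and the weak convergence of the iterates to the same solution.

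## References

[1] A. Arakcheev, H.H. Bauschke, On Opial's lemma, arXiv:2503.22004.

[2] H.H. Bauschke, J.M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996) 367–426.

[3] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001) 248–264.

[4] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002) 441–453.

[5] A. Cegielski, Strict pseudocontractions and demicontractions, their properties and applications, arXiv:2307.07337.

[6] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[7] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009) 587–600.

[8] P. Charoensawan, R. Suparatulatorn, A modified Mann algorithm for the general split problem of demicontractive operators, Results Nonlinear Anal. 5(3) (2022) 213–221.

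[9] H. Cui, F. Wang, Iterative methods for the split common fixed point problem in Hilbert spaces, Fixed Point Theory Appl. 2014 (2014) 78. Numbering as in arXiv:1410.6875.

[10] T.L. Hicks, J.D. Kubicek, On the Mann iteration process in a Hilbert space, J. Math. Anal. Appl. 59 (1977) 498–504.

[11] A. Kangtunyakarn, Iterative scheme for finding solutions of the general split feasibility problem and the general constrained minimization problems, Filomat 33 (2019) 233–243.

[12] Ş. Măruşter, The solution by iteration of nonlinear equations in Hilbert spaces, Proc. Am. Math. Soc. 63 (1977) 69–73.

[13] A. Moudafi, The split common fixed-point problem for demicontractive mappings, Inverse Probl. 26 (2010) 055007.

[14] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Am. Math. Soc. 73 (1967) 591–597.

[15] F. Wang, The split feasibility problem with multiple output sets for demicontractive mappings, J. Optim. Theory Appl. 195 (2022) 837–853.

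[16] X.X. Zheng, Y. Yao, Y.C. Liou, L.M. Leng, Fixed point algorithms for the split problem of demicontractive operators, J. Nonlinear Sci. Appl. 10 (2017) 1263–1269.
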